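# Elementary Proofs for Domain Adaptation with Conditional Invariant Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on one domain may fail on another in which both the class proportions and the class-conditional distributions have changed. Gong et al. (2016) address this by matching a reweighted source distribution of projected features to the target distribution. Their two main theorems bound the joint discrepancy by the marginal one, and bound the excess discrepancy of the estimated class proportions. In this paper, we give short, self-contained proofs of both, with smaller bounds. The first follows from one use of $2ab\le a^2+b^2$. The second follows from the triangle inequality and the fact that a convex function lies below its chord, without McDiarmid's inequality or symmetrization. The second theorem requires the projection to be held fixed: we show that it can fail for a projection fitted on the same sample, and prove a corrected bound for that case.

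## 1. Introduction

In unsupervised domain adaptation, labels are observed on a source domain and predictions are wanted on a target domain. Let $X$ be the features and $Y$ the label. When $Y$ causes $X$, the factors $P(Y)$ and $P(X|Y)$ may change separately, a situation called generalized target shift (Zhang et al., 2013). Gong et al. (2016) look for a projection $Z=W^\top X$ whose distribution given $Y$ is the same on both domains. The idea has since been extended to noisy labels (Yu et al., 2017) and to adversarially learned representations (Tachet des Combes et al., 2020).

Their analysis has three parts. Theorem 1 says that matching the marginals of $Z$ exactly also matches the joint distributions of $(Z,Y)$. Theorems 2 and 3, which they introduce as their main theorems, treat approximate matching and finite samples. Results like Theorem 3 are usually obtained by reducing the defect to a norm of sampling errors, bounding the expectation of that norm, and applying McDiarmid's inequality (Yu et al., 2017; Chérief-Abdellatif & Alquier, 2022).

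In this paper, we prove all three theorems from first principles, keeping their numbering. The gain differs among them.

- Theorem 1 already has a proof of a few lines. We include it for completeness and claim no new argument.
- Theorem 2 reduces to one scalar inequality, which also gives the sharp constant.
- Theorem 3 gains the most. One convexity step replaces both the expectation bound and McDiarmid's inequality. We obtain the published constants as a consequence of a bound of order $n^{-1/2}$, where the published order is $n^{-1/4}$.

Theorem 3 needs one qualification. It is true when the learned projection is treated as given. If the projection may be any minimizer computed from the same sample, the statement is false (Proposition 1), and Corollary 1 replaces it.

## 2. Conditional Invariant Components

Let $Y\in\{1,\dots,C\}$ and $Z=W^\top X$, where $W\in\mathbb R^{D\times d}$ and $W^\top W=I_d$. Write $P_c^{\mathcal S}$ and $P_c^{\mathcal T}$ for the source and target laws of $Z$ given $Y=c$, and let $\pi_c=P^{\mathcal T}(Y=c)$. For a probability vector $\alpha$, let $P^{new}$ be the joint law with label distribution $\alpha$ and conditionals $P_c^{\mathcal S}$. Define the signed measures

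$$\nu_c=\alpha_cP_c^{\mathcal S}-\pi_cP_c^{\mathcal T}.$$

Thus $\nu_c(B)=P^{new}(Z\in B,Y=c)-P^{\mathcal T}(Z\in B,Y=c)$, and $\sum_c\nu_c$ is the difference of the two marginals of $Z$.

**Theorem 1.** *Assume*

$\mathbf A^{\mathbf{CIC}}$: *for every choice of real coefficients, the nonzero members of the family $(\kappa_{c1}P_c^{\mathcal S}+\kappa_{c2}P_c^{\mathcal T})_{c=1}^C$ are linearly independent.*

*If $P^{new}(Z)=P^{\mathcal T}(Z)$, then $\alpha=\pi$, and $P_c^{\mathcal S}=P_c^{\mathcal T}$ for every class that occurs on the target domain.*

The proof is in Section S1. The original assumption excludes $\kappa_{c1}=\kappa_{c2}=0$. This makes no difference, since a zero member can be replaced by $P_c^{\mathcal S}$ and then discarded. The additional hypothesis that $W$ is non-trivial is not needed.

To measure approximate matching, let $\psi$ and $\phi$ be feature maps for $Z$ and $Y$ into separable real Hilbert spaces, and put $\Delta_c=\int\psi\,d\nu_c$. The squared maximum mean discrepancies (MMD) between the marginals and between the joint laws are, respectively,

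$$J(\alpha,W)=\Big\|\sum_c\Delta_c\Big\|^2,\qquad d_k=\Big\|\sum_c\Delta_c\otimes\phi(c)\Big\|^2 .$$

The quantity $J$ is the $J^{ci}$ of Gong et al. (2016).

## 3. Theoretical Analysis

We begin with the only probabilistic fact required. The inequality is known (Pinelis, 1994), and Section S2 gives a complete proof.

**Lemma A.** *Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in a separable real Hilbert space, with $\|\xi_i\|\le b$ for some $b>0$. For every $t>0$,*

$$\Pr\Big(\Big\|\frac1n\sum_i\xi_i\Big\|\ge t\Big)\le 2e^{-nt^2/(2b^2)} .$$

The first main theorem concerns two classes. Let $\theta$ be the angle between $\Delta_1$ and $\Delta_2$, with $\theta=\pi/2$ if either vanishes. Some normalization of the label kernel $l_{cc'}=\langle\phi(c),\phi(c')\rangle$ is necessary, because $d_k$ scales with it and $J$ does not. We allow any label kernel with values in $[0,1]$, which includes the Kronecker delta and Gaussian kernels.

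**Theorem 2.** *If $\theta\le\pi/2$, then $d_k\le J$. If $\pi/2<\theta<\pi$, then*

$$d_k\le\frac{J}{1+\cos\theta}\le\frac{2J}{\sin^2\theta}.$$

The proof is in Section S3. The outer inequality is the published one.

**Remark.** The middle bound is attained for the delta kernel when $\|\Delta_1\|=\|\Delta_2\|$. It also agrees with the bound $J$ at $\theta=\pi/2$, where the published bound jumps by a factor of two.

We turn to estimation, for any number of classes. We have an i.i.d. labeled source sample and an i.i.d. unlabeled target sample of size $n_{\mathcal T}$. We condition on the source labels and let $n_c\ge1$ be the size of class $c$.

Let $\mu_c$ be the mean of $\psi(Z)$ on source class $c$, and $\mu_{\mathcal T}$ its mean on the target domain. Denote the sample means by $\hat\mu_c$ and $\hat\mu_{\mathcal T}$. With

$$v(\alpha)=\sum_c\alpha_c\mu_c-\mu_{\mathcal T},\qquad \hat v(\alpha)=\sum_c\alpha_c\hat\mu_c-\hat\mu_{\mathcal T},$$

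we have $J=\|v(\alpha)\|^2$. The empirical objective of Gong et al. (2016) is $\hat J=\|\hat v(\alpha)\|^2$. For $0<\delta<1$, set

$$S=\sum_c\frac1{n_c}+\frac1{n_{\mathcal T}},\qquad M=\max_c\frac1{n_c}+\frac1{n_{\mathcal T}},\qquad r_\delta=\sqrt{4S+8M\log\tfrac2\delta}.$$

**Theorem 3.** *Assume $\|\psi\|\le\Lambda$. Let $W$ be fixed, or independent of the sample, and let $\alpha_n$ minimize $\hat J(\cdot,W)$ over probability vectors. With probability at least $1-\delta$, every probability vector $\alpha^*$ satisfies*

$$J(\alpha_n,W)-J(\alpha^*,W)\le\Lambda^2\min\{4,\,16r_\delta\}\le 8\Lambda^2\Big(2\sqrt S+8\sqrt{\tfrac12M\log\tfrac2\delta}\Big)^{1/2}.$$

The proof is in Section S4. The last expression is exactly the published bound.

Gong et al. (2016) state this bound at a learned projection $W_n$. The next result shows that the dependence of $W_n$ on the sample cannot be ignored, even when the class-conditional distributions are the same on both domains.

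**Proposition 1.** *There are binary problems with a Gaussian kernel, $d=1$ and $n_1=n_2=n_{\mathcal T}=n$ for which the following holds. With probability at least $1-9/(2n)$, the objective $\hat J$ has a global minimizer $(\alpha_n,W_n)$ such that*

$$J(\alpha_n,W_n)-\min_\alpha J(\alpha,W_n)=2-2/e+o(1)\qquad(n\to\infty).$$

For fixed $\delta$, the published bound tends to zero along these problems. Their dimension $D$ grows with $n$, and allowing the bound to depend on $D$ repairs the statement.

**Corollary 1.** *Assume $\|\psi\|\le1$ and $\|\psi(W^\top x)-\psi(W'^\top x)\|\le\rho\|W-W'\|_F$ for all $x,W,W'$. Fix $\eta>0$ and let $K=(1+2\sqrt d/\eta)^{Dd}$. Let $W_n$ depend arbitrarily on the sample, and let $\alpha_n$ minimize $\hat J(\cdot,W_n)$. With probability at least $1-\delta$,*

$$J(\alpha_n,W_n)-\min_\alpha J(\alpha,W_n)\le16\,(r_{\delta/K}+2\rho\eta).$$

For the Gaussian kernel of width $\sigma$ on bounded features, one can take $\rho=\sup\|x\|/\sigma$. Both results are proved in Section S5.

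## 4. Relation to Earlier Proofs

The supplement of Gong et al. (2016) was not available to us, so our descriptions of the proofs in it are from memory.

The proof of Theorem 1 is their linear independence argument, which goes back to Zhang et al. (2013). For Theorem 2, they work with the delta kernel, complete the square twice to bound $\|\Delta_1\|^2$ and $\|\Delta_2\|^2$ separately by $J/\sin^2\theta$, and add the results. We start from the same expansion and bound the cross term once, which is both shorter and lossless.

For Theorem 3, they control a supremum over $\alpha$ with McDiarmid's inequality. Yu et al. (2017, Appendix B) use that inequality for the noisy-label version. The shortest route we know from later work combines two things:

- the triangle inequality for minimum-MMD estimators (Briol et al., 2019; Chérief-Abdellatif & Alquier, 2022);
- concentration of empirical mean embeddings, obtained from a second-moment computation and McDiarmid's inequality (Tolstikhin et al., 2017, Proposition A.1).

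We keep the first. The second rests in turn on a Doob martingale and Hoeffding's lemma, and we replace that whole chain by inequality (1) below. The rate $n^{-1/2}$ is not new for estimators of this kind; see Dussap et al. (2023).

The use of $\cosh\|\cdot\|$ is due to Pinelis (1994), who treats martingales in 2-smooth Banach spaces through a second-derivative estimate. Bounding a convex function by its chord is the device of Hoeffding (1963). In a Hilbert space the chord can be applied directly to the squared norm, so no differentiation is needed. This shortcut may well be folklore, and we claim no priority for it.

## 5. Conclusion

We have given self-contained proofs of the guarantees for conditional invariant components. The joint discrepancy bound needs one scalar inequality. The estimation bound needs one convexity step, a union bound and the triangle inequality. It holds with its published constants for a given projection, and needs a complexity term when the projection is fitted on the same data.

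## Supplementary Material

### S1. Proof of Theorem 1

The $\nu_c$ sum to zero and their nonzero members are linearly independent, so they all vanish. Hence $P^{new}(Z,Y)=P^{\mathcal T}(Z,Y)$, and equal joint laws have equal label marginals and equal conditionals. ∎

### S2. Proof of Lemma A

The function $f(u)=\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is increasing and convex on $[0,\infty)$. Let $s$ be a fixed vector, and let $\xi$ have mean zero with $\|\xi\|\le a$. Then

$$\|s+\xi\|^2\le U:=\|s\|^2+a^2+2\langle s,\xi\rangle .$$

The variable $U$ lies between $(\|s\|-a)^2$ and $(\|s\|+a)^2$, and its mean is the midpoint of this interval. Bounding $f$ by its chord gives

$$\mathbb E\cosh\|s+\xi\|\le\tfrac12\cosh(\|s\|-a)+\tfrac12\cosh(\|s\|+a)=\cosh\|s\|\,\cosh a. \tag{1}$$

For $\lambda>0$, apply (1) to $\lambda\xi_n,\dots,\lambda\xi_1$ in turn, each time conditioning on the earlier vectors. This yields

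$$\mathbb E\cosh\Big\|\lambda\sum_i\xi_i\Big\|\le(\cosh\lambda b)^n\le e^{n\lambda^2b^2/2}.$$

Since $\cosh x\ge e^x/2$, Markov's inequality bounds the required probability by $2e^{-\lambda nt+n\lambda^2b^2/2}$. Take $\lambda=t/b^2$. ∎

### S3. Proof of Theorem 2

With $a=\|\Delta_1\|$ and $b=\|\Delta_2\|$,

$$J=a^2+b^2+2ab\cos\theta,\qquad d_k=l_{11}a^2+l_{22}b^2+2l_{12}ab\cos\theta .$$

If $\cos\theta\ge0$, then $d_k\le J$ term by term. If $\cos\theta<0$, then $2ab\le a^2+b^2$ gives

$$J\ge(1+\cos\theta)(a^2+b^2)\ge(1+\cos\theta)\,d_k .$$

Finally, $\sin^2\theta=(1-\cos\theta)(1+\cos\theta)\le2(1+\cos\theta)$. ∎

### S4. Proof of Theorem 3

Condition on $W$, rescale so that $\Lambda=1$, and write $r=r_\delta$. Let $j$ range over $\{1,\dots,C,\mathcal T\}$. Since $n_jM\ge1$, Lemma A with $b=2$ gives

$$\Pr(\|\hat\mu_j-\mu_j\|\ge r)\le2e^{-n_jr^2/8}\le\delta e^{-n_jS/2}\le\frac{\delta}{n_jS},$$

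where the last step uses $e^{x/2}\ge x$. These bounds sum to $\delta$. Hence, with probability at least $1-\delta$,

$$\max_j\|\hat\mu_j-\mu_j\|\le r. \tag{2}$$

Under (2), $\|\hat v(\alpha)-v(\alpha)\|\le2r$ for every probability vector $\alpha$, so

$$\|v(\alpha_n)\|\le\|\hat v(\alpha_n)\|+2r\le\|\hat v(\alpha^*)\|+2r\le\|v(\alpha^*)\|+4r .$$

As $\|v(\alpha)\|\le2$ for all $\alpha$, it follows that

$$\|v(\alpha_n)\|^2-\|v(\alpha^*)\|^2\le\min\{4,16r\}\le8\sqrt r .$$

The published form follows from $r\le2\sqrt S+8\sqrt{\tfrac12M\log\tfrac2\delta}$. ∎

### S5. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Use the kernel $e^{-(z-z')^2}$, and let $u_1,\dots,u_{n^3}$ be the standard basis of $\mathbb R^{n^3}$. On both domains put

$$X=\sqrt{n+1}\,(Y-1,\;u_I),$$

where $I$ is uniform on $\{1,\dots,n^3\}$ and independent of $Y$. The source has both classes, and the target has $Y=1$ almost surely.

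The $3n$ sampled indices are distinct with probability at least $1-\binom{3n}{2}/n^3\ge1-9/(2n)$. On this event, let $A$ be the set of target indices and take the unit vector

$$W_n=\frac{1}{\sqrt{n+1}}\Big(1,\ \sum_{i\in A}u_i\Big),\qquad\text{so that}\qquad W_n^\top X=Y-1+\mathbf 1_{\{I\in A\}} .$$

The source sample of class 1 is mapped to $0$. The source sample of class 2 and the target sample are mapped to $1$. Hence $\hat J(\alpha,W_n)=\alpha_1^2\|\psi(0)-\psi(1)\|^2$, which vanishes exactly at $\alpha_n=(0,1)$. The pair $(\alpha_n,W_n)$ is therefore a global minimizer.

In the population, $\mu_{\mathcal T}=\mu_1$, so $\min_\alpha J(\alpha,W_n)=0$. A fresh point has $I\in A$ with probability $n^{-2}$. Thus $\mu_1\to\psi(0)$ and $\mu_2\to\psi(1)$, and

$$J(\alpha_n,W_n)=\|\mu_2-\mu_1\|^2\to2-2/e. \qquad ∎$$

*Corollary 1.* The admissible matrices lie in the Frobenius ball of radius $\sqrt d$ in $\mathbb R^{Dd}$. A maximal $\eta$-separated set of them is an $\eta$-net, and by comparing volumes it has at most $K$ points. With probability at least $1-\delta$, (2) holds at every net point with $r=r_{\delta/K}$.

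Moving $W$ by at most $\eta$ moves each of $\mu_j$ and $\hat\mu_j$ by at most $\rho\eta$. So (2) holds for all $W$ simultaneously with $r=r_{\delta/K}+2\rho\eta$. The deduction of the bound $16r$ from (2) is deterministic, and therefore applies at $W_n$. ∎
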